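\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Asymptotically optimal online compression\\ of unordered hash values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forgetting the order of $n$ long hash values saves $\lg(n!)$ bits if the encoder can hold all of them. We find how much can be saved in one pass with memory for only $k$ values. For independent uniform $d$-bit values, with $k$ large, $2^d\ge k^2$ and $n\ge 2k$, the answer is $n\lg k-k\lg e$ up to $O(\lg(kd)/\sqrt k)$ bits per element, whatever the memory is used for. On long streams this is about $1.4427$ bits per element better than encoding successive prefix trees, and about $0.4427$ better than encoding the runs of replacement selection. With ideal shared hash functions, our encoder comes within $O(1/m)$ bits per element of this value, for any $m\le\sqrt k$, and processes an element in expected amortized time $O(m)$. For encoders which reorder the stream in a buffer of $k$ values, we show that the optimal loss is $\Theta(1/\sqrt k)$ bits per element. For arbitrary long streams and $k<2^d$, the optimal worst-case cost is $\lg(1+2^d/k)\pm O(\lg(kd)/\sqrt k)$ bits per element.
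\end{abstract}

\section{Introduction}

A list of $n$ different numbers can be arranged in $n!$ ways. If only the set matters, its description can therefore be shorter by $\lg(n!)\approx n\lg n-n\lg e$ bits ($\lg\equiv\log_2$). Duda \cite{duda} obtains this saving for long hash values by entropy coding of their prefix tree. The first number that he encodes, the size of the left subtree, already depends on all the values. His conclusions suggest looking for online methods which use memory better. We take up one such question: how much of $\lg(n!)$ remains if the values arrive one by one and there is room for only $k$ of them?

Encoding a separate tree for every $k$ values saves about $\lg k-\lg e$ bits per element. A simple count suggests more. Imagine a buffer of $k$ values, which at each step admits one value and releases one. Going backwards in time, any of the $k+1$ values present could be the newest. So an output list is compatible with $k!\,(k+1)^{n-k}$ orders of arrival. The logarithm of this number is close to
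\begin{equation}
S(n,k):=n\lg k-k\lg e .
\end{equation}
This count does not say whether an encoder which cannot see the future can approach $S(n,k)$. Nor does it restrict an encoder which stores fragments or combinations of many more than $k$ values. We will settle both points.

\medskip
Let $U=2^d$ and let the stream be $X_1,\dots,X_n\in\{0,\dots,U-1\}$, with $n,k,d$ known to both sides. An encoder produces a word of a prefix-free code, from which the multiset of the values must be recovered without error. Its \emph{saving} is $nd$ minus the expected length of this word, for independent uniform $X_t$. We consider two ways of limiting it.

A \emph{$k$-memory encoder} has at most $\binom{U+k}{k}$ states, as many as there are multisets of at most $k$ values. For $U\ge k^2$ this is $kd-\lg(k!)+O(1)$ bits. At time $t$ it appends a possibly empty string to the output and changes its state. Both actions are arbitrary functions of $t$, $X_t$ and the old state. Working space within a step is not charged.

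For a \emph{$k$-buffer encoder}, the decoder returns a rearrangement $Z_1,\dots,Z_n$ of the stream. For every $t\ge k$, the list $Z_1,\dots,Z_{t-k}$ must be determined by $X_1,\dots,X_t$ and contained in them as a multiset. There is no other restriction: it may remember the whole past and compress the rearranged list in any way.

Except in Section 5, the encoder and decoder may share random functions, which are not charged to memory. In proving upper bounds on the saving we can fix these functions, so there the encoder is deterministic. All implied constants are absolute.

\medskip
We will see that for large $k$, $U\ge k^2$ and $n\ge 2k$, one simple encoder of both kinds saves $S(n,k)-O(n/\sqrt k)$ bits (Section 2). No $k$-memory encoder saves more than $S(n,k)+O(n\lg(kd)/\sqrt k)$ (Section 3). For $k$-buffer encoders the optimum is $S(n,k)-\Theta(n/\sqrt k)$ (Section 4). Section 5 finds the worst-case cost for arbitrary streams when $k<U$. Section 6 compares the results with sorting and with earlier work, and Table \ref{tb} gathers some values.

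\section{Chains of hash values}

Assume $k\ge4$, $U\ge k^2$ and $n\ge k$, and fix an integer $1\le m\le\sqrt k$. Among $k$ stored values, on average one has a prescribed residue modulo $k$. If this residue is prescribed by what was already written, such a value costs only $d-\lg k$ bits. Sometimes there is none, so we will search for $m$ successes in a row and pay for the search once.

Divide time into epochs of $k$ steps. Each epoch has its own shared uniformly random permutation $\pi$ of $\{0,\dots,U-1\}$. Let $g$ be a shared function with independent uniform values in $\{0,\dots,km-1\}$. Put $q_1=\dots=q_{m-1}=k$ and $q_m=km$. The larger last modulus will pay for most of the search.

The encoder keeps a set $B$, initially empty. A \emph{chain} at time $t$ with seed $s\in\{0,1,\dots\}$ is a list of different elements $x_1,\dots,x_m\in B$ such that
\begin{equation}\label{chain}
\pi(x_i)\equiv g(t,s,x_1,\dots,x_{i-1})\pmod{q_i},\qquad i=1,\dots,m .
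\end{equation}
The output consists of three kinds of records.
\begin{enumerate}
\item If $X_t$ is already in $B$, write $0$ followed by $X_t$.
\item Otherwise add $X_t$ to $B$. If now $|B|=k$, find the smallest seed $s$ which has a chain, and remove its lexicographically first chain from $B$. Write $10$, then $\lfloor s/m\rfloor$ in unary, then one mixed radix number with digits $s\bmod m$ and $\lfloor\pi(x_i)/q_i\rfloor$, $i=1,\dots,m$.
\item At the end write $11$ and the index of $B$ among the sets of its size.
\end{enumerate}
At a record of the second kind, $t$ equals $k$ plus the number of elements decoded so far. So the decoder knows $t$, $\pi$ and $s$, and recovers $x_1,x_2,\dots$ in turn from (\ref{chain}). It also knows the size of the last set. Between steps the state is a set of fewer than $k$ values, and all other values have been written. Hence this is both a $k$-memory and a $k$-buffer encoder.

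\medskip
Let us count the seeds tried. Fix $t$, $B$ and $\pi$, and let $N$ be the number of chains with a given seed. Then
\[
\mu:=\E N=\frac{k(k-1)\cdots(k-m+1)}{k^m\,m}\ge\frac1m\left(1-\frac{m^2}{2k}\right)\ge\frac1{2m}.
\]
For $x\in B$ let $c(x)$ count the other $y\in B$ with $\pi(y)\equiv\pi(x)\pmod k$, and let $\bar c$ be the average of $c$ over $B$.

Condition on a given list $x_1,\dots,x_m$ being a chain. Another chain which first differs from it at position $i$ has at most $c(x_i)$ choices there. Its later conditions involve new arguments of $g$, so for $i<m$ each choice has on average at most $1/m$ completions. All lists are equally likely to be chains, so averaging over them gives
\[
\E N(N-1)\le\mu\left(\frac{m-1}{m}\,\bar c+\bar c\right)\le2\mu\bar c,
\qquad
P(N>0)\ge\frac{\mu^2}{\E N^2}\ge\frac1{2m(1+2\bar c)} .
\]
Different seeds are independent, so on average at most $2m(1+2\bar c)$ are tried.

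During an epoch, $B$ stays inside the set formed by its initial content and the arrivals of this epoch. That set has at most $2k$ elements and is independent of the epoch's $\pi$. Let $k\Gamma$ be the number of ordered pairs of its different elements whose images agree modulo $k$. A pair agrees with probability at most $(\lceil U/k\rceil-1)/(U-1)\le1/k$. Thus $\E\Gamma\le4$, and $\bar c\le\Gamma$ throughout the epoch. An epoch writes at most $2k/m$ chains, so it tries on average at most $(2k/m)\cdot2m\cdot9=36k$ seeds. The whole stream therefore needs $O(n)$ seeds and $O(n/m)$ unary bits on average.

\medskip
We can now add the lengths. A mixed radix number takes at most
\[
1+\lg m+\sum_{i=1}^m\lg\left\lceil\frac U{q_i}\right\rceil
\le 1+m(d-\lg k)+\frac{2mk}{U}\lg e\le m(d-\lg k)+3
\]
bits, and there are at most $n/m$ of them. The expected number of records of the first kind is at most $nk/U\le n/k$. Each exceeds $d-\lg k$ by $1+\lg k$ bits, which is $O(n/m)$ in total. A last set of $r$ elements takes at most
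\[
rd-\lg(r!)+3\le r(d-\lg k)+k\lg e+3
\]
bits, because $k^r/r!\le e^k$. So the expected length is at most $nd-S(n,k)+O(n/m)$.

To search quickly, keep $B$ in $k$ lists according to $\pi(x)\bmod k$, rebuilt once per epoch, and explore each seed depth first. For each $i<m$ the expected number of partial chains of length $i$ is at most $1$. Each of them inspects a uniformly random list, of average size $1$. So a seed costs $O(m)$ operations on average, and whether it is tried depends only on earlier seeds. Forming a mixed radix number takes $O(m^2)$ operations. Here one operation is arithmetic on $O(d)$-bit words or counters, an evaluation of $\pi$, or an evaluation of $g$ on a list extended by one element. We have proved:

\begin{theorem}\label{th1}
Let $k\ge4$, $2^d\ge k^2$, $n\ge k$ and $1\le m\le\sqrt k$. The chain encoder, with shared random $\pi$ and $g$, is both a $k$-memory and a $k$-buffer encoder. It saves at least $S(n,k)-O(n/m)$ bits. Apart from writing the last set, it can be implemented with $O(nm)$ expected operations.
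\end{theorem}

\section{Boundary for any use of the memory}

A new value makes the multiset read so far more uncertain. An encoder with limited memory has to pass this uncertainty on to its output. To measure it, we only look at which values have occurred an odd number of times.

Assume $k\ge16$, $U\ge k^2$ and $n\ge k$, and put $J=\lfloor\sqrt k\rfloor$. Let $h$ be the binary entropy function, and let $e_y\in\{0,1\}^U$ be the unit vector of the value $y$. Recall that a nonnegative integer variable of mean $a$ has entropy at most $\lg(e(1+a))$.

We use the conditional form of Mrs.\ Gerber's lemma of Wyner and Ziv \cite{wz}. Let $V\in\{0,1\}^U$ and a discrete variable $T$ satisfy $H(V|T)=Uh(p)$, where $p\le1/2$. Let $\xi$ be independent of $(V,T)$ and have independent bits, each equal to $1$ with probability $s\le1/2$. Then
\[
H(V\oplus\xi\,|\,T)\ge Uh\big(p+s(1-2p)\big).
\]
The difference $h(p+s(1-2p))-h(p)$ does not increase with $p$, since $h'$ is nonnegative and decreasing on $(0,1/2]$. By concavity of $h$, if only $H(V|T)\le Uh(p)$ and $p+s\le1/2$, we get
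\begin{equation}\label{mgl}
H(V\oplus\xi\,|\,T)-H(V|T)\ge Us(1-2p)\,h'(p+s).
\end{equation}

We need a version for a single new value. Suppose that $H(V|T)\le Uh(\kappa/U)$, where $0\le\kappa\le2k$. Let $Y_1,Y_2,\dots$ be fresh independent uniform values, and put $V^j=V\oplus e_{Y_1}\oplus\dots\oplus e_{Y_j}$. By symmetry and data processing,
\[
a_j:=H(V^j|T)-H(V^{j-1}|T)=I(Y_j;V^j|T)=I(Y_1;V^j|T)\le a_1 .
\]
So for an independent Poisson variable $N$ of mean $J$,
\[
H(V^N|T)-H(V|T)\le H(N)+Ja_1\le\lg(e(1+J))+Ja_1 .
\]
On the other hand, $V^N=V\oplus\xi$ with $s=(1-e^{-2J/U})/2$, and $J(1-J/U)\le Us\le J$. Put $\rho=(\kappa+J)/U\le3/k$. By (\ref{mgl}), the same difference is at least
\[
J(1-2\rho)\lg\frac{1-\rho}{\rho}=J\left(\lg\frac1\rho-O\left(\frac{\lg k}{k}\right)\right).
\]
Comparing the two bounds, we obtain
\begin{equation}\label{step}
H(V\oplus e_{Y_1}|T)-H(V|T)\ge d-\lg(\kappa+J)-O\left(\frac{\lg k}{\sqrt k}\right).
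\end{equation}

\medskip
Now take a $k$-memory encoder with expected output length $L$. We may assume $L\le nd$. Cut time into $r=\lceil n/J\rceil$ windows, ending at $t_i=\min(iJ,n)$. Let $T_i$ be the list of the $i$ strings written in the first $i$ windows. The output need not show where these strings end, so we pay for their lengths. By concavity of the logarithm,
\begin{equation}\label{len}
H(T_r)\le L+r\lg\big(e(1+L/r)\big)\le L+O\left(\frac{n\lg(kd)}{\sqrt k}\right).
\end{equation}

The list $T_i$ and the state at time $t_i$ determine the multiset read so far. Indeed, two beginnings which agree in both give the same final output when continued in the same way.

Put $V_t=e_{X_1}\oplus\dots\oplus e_{X_t}$. For $t_i\le t<t_{i+1}$ it follows that
\[
H(V_t|T_i)\le\lg\binom{U+k}{k}+(J-1)d\le Uh\left(\frac kU\right)+Jd\le Uh\left(\frac{k+4J}U\right).
\]
The second inequality uses $\binom{U+k}k\le e^2\binom Uk$ and $d\ge8$. The third holds because $4J\le k$, and for $x\le2k$ the derivative of $Uh(x/U)$ is at least $\lg(U/(4k))\ge d/4$. Also $V_t$ has at most $t$ ones, so $H(V_t)\le Uh(t/U)$ for $t\le2k$. Since $X_{t+1}$ is independent of $(V_t,T_i)$, inequality (\ref{step}) applies with $\kappa=\min(t,k+4J)$.

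For each window we have
\begin{align*}
H(T_{i+1},V_{t_{i+1}})&\ge H(T_i,V_{t_{i+1}})\\
&=H(T_i,V_{t_i})+\sum_{t=t_i}^{t_{i+1}-1}\big(H(V_{t+1}|T_i)-H(V_t|T_i)\big).
\end{align*}
The list $T_r$ determines $V_n$. Summing over the windows gives
\[
H(T_r)\ge nd-\sum_{t=1}^{n}\lg\big(\min(t,k)+5J\big)-O\left(\frac{n\lg k}{\sqrt k}\right).
\]
The last sum is at most
\[
\lg(k!)+(n-k)\lg k+\sum_{t=1}^n\frac{5J\lg e}{\min(t,k)}=S(n,k)+O\left(\frac{n\lg k}{\sqrt k}\right).
\]
Together with (\ref{len}), this proves:

\begin{theorem}\label{th2}
Let $k\ge16$, $2^d\ge k^2$ and $n\ge k$. Every $k$-memory encoder saves at most $S(n,k)+O(n\lg(kd)/\sqrt k)$ bits.
\end{theorem}

\section{Second order term for reordering buffers}

Releasing $m$ values at once costs a few bits per release. It also leaves about $m$ places of the buffer empty, which costs about $m/k$ bits per element. These two losses balance at $m=\sqrt k$. We will now see that no $k$-buffer encoder avoids a loss of this order. In this section entropies and divergences are in nats.

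The expected output length is at least the entropy of $Z=(Z_1,\dots,Z_n)$, which is a function of $X=(X_1,\dots,X_n)$. So the saving is at most $H(X|Z)\lg e$ bits.

To remove repetitions, extend every $X_t$ by an infinite random suffix. Let the encoder ignore the suffixes and release equal values in order of arrival. The rearranged suffixes are independent of the original stream, so the extension cannot decrease $H(X|Z)$. We may therefore assume that the $X_t$ are uniform in $[0,1]$ and all different. In each conditional entropy below, the condition leaves finitely many possibilities.

For $t\ge k$ let $Z^{(t)}=(Z_1,\dots,Z_{t-k})$, and let $B_t$ be the set of the other $k$ values read so far. The amount of order forgotten by time $t$ is
\[
\Phi_t:=H\big(X_1,\dots,X_t\,\big|\,Z^{(t)},B_t\big).
\]
We have $\Phi_k=\ln(k!)$ and $H(X|Z)\le\Phi_n$. Define the loss of a step as $\delta_t=\ln(k+1)-(\Phi_{t+1}-\Phi_t)$, so that
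\begin{equation}\label{total}
\Phi_n=\ln(k!)+(n-k)\ln(k+1)-\sum_{t=k}^{n-1}\delta_t .
\end{equation}

Fix $t$, and for $1\le j\le n-t$ put
\[
Y_j=X_{t+j},\qquad W_j=B_t\cup\{Y_1,\dots,Y_j\},\qquad C_j=(Z^{(t)},W_j).
\]
The pair $(C_j,Z^{(t+j)})$ carries the same information as $(Z^{(t+j)},B_{t+j})$. The list $Z^{(t+j)}$ is a function of $X_1,\dots,X_{t+j}$, and the $Y_i$ are independent of $X_1,\dots,X_t$. The chain rule gives
\begin{equation}\label{inc}
\Phi_{t+j}-\Phi_t=H(Y_1,\dots,Y_j|C_j)-H(Z^{(t+j)}|C_j).
\end{equation}
Let $\Delta_j=\ln(k+j)-H(Y_j|C_j)\ge0$. The case $j=1$ shows that $\delta_t\ge\Delta_1\ge0$.

\medskip
We first show that if one new value is hard to recognize in the buffer, so are many. The number $\Delta_j$ is the Kullback--Leibler divergence of the law of $(C_j,Y_j)$ from the law of $C_j$ paired with a uniform element of $W_j$.

Apply the following random map to a pair $(C_1,y)$. Add fresh $Y_2,\dots,Y_j$ to form $C_j$. Keep $y$ with probability $(k+1)/(k+j)$, and otherwise replace it by a uniformly chosen added value. A uniform element of $W_1$ becomes a uniform element of $W_j$. The element $Y_1$ becomes $Y_i$ for an independent random index $i$, and by symmetry $(C_j,Y_i)$ has the law of $(C_j,Y_j)$. Data processing gives $\Delta_j\le\Delta_1$.

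Revealing the new values from the last one, we get $H(Y_1,\dots,Y_j|C_j)=\sum_{i\le j}H(Y_i|C_i)$. Hence
\begin{equation}\label{unif}
0\le\ln\frac{(k+j)!}{k!}-H(Y_1,\dots,Y_j|C_j)=\sum_{i=1}^j\Delta_i\le j\delta_t .
\end{equation}
This difference is the average divergence of $(Y_1,\dots,Y_j)$, given $C_j$, from a uniform list of $j$ different elements of $W_j$.

\medskip
Next we show that the released values then cannot be predictable. Let $k$ be large and put
\[
J=\left\lfloor\frac{\sqrt k}{4000}\right\rfloor,\qquad\theta=\frac{J^2}k,\qquad j=2J .
\]
Then $\ln(6/\theta)\ge18$. Let $Z'$ be the list of the $J$ values which follow $Z^{(t)}$ in $Z$. They have arrived by time $t+J$, so $Z'$ is disjoint from $Y''=\{Y_{J+1},\dots,Y_{2J}\}$.

Fix a value of $C_{2J}$. Let $z$ be a most probable value of $Z'$, and let $q$ be the conditional probability that $Z'\ne z$. Then $Y''$ meets $z$ with some probability $q'\le q$. For a uniform list, this probability would be
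\[
a\ge1-\left(1-\frac J{k+2J}\right)^J\ge1-e^{-\theta/2}\ge\frac\theta3 .
\]
If $q\le\theta/6$, then $q'\le a/2$. Looking only at this event, the divergence from a uniform list is at least $(a-q')^2/(2a)\ge\theta/24$. By (\ref{unif}) and Markov's inequality, such values of $C_{2J}$ have total probability at most $48J\delta_t/\theta$.

For every other value of $C_{2J}$, the entropy of $Z'$ is at least $\frac\theta6\ln\frac6\theta\ge3\theta$. Indeed, it is at least the binary entropy of $q$ if $q\le1/2$, and at least $\ln2$ otherwise. So
\[
H(Z^{(t+2J)}|C_{2J})\ge H(Z'|C_{2J})\ge3\theta-144J\delta_t .
\]
We also have $\ln\frac{(k+2J)!}{k!}\le2J\ln(k+1)+2\theta$. Substituting both bounds into (\ref{inc}), we obtain
\begin{equation}
\sum_{i=0}^{2J-1}\delta_{t+i}+144J\delta_t\ge\theta\qquad\text{for }k\le t\le n-2J .
\end{equation}
Sum these inequalities over $t$. Each loss is nonnegative and gets a coefficient of at most $146J$, so for $n\ge2k$
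\[
\sum_{t=k}^{n-1}\delta_t\ge(n-k-2J)\,\frac{J}{146k}=\Omega\left(\frac n{\sqrt k}\right).
\]
The other terms of (\ref{total}) add up to $S(n,k)\ln2+O(\ln k+n/k)$. For large $k$ this error is negligible compared with $n/\sqrt k$. Theorem \ref{th1} with $m=\lfloor\sqrt k\rfloor$ gives the opposite bound, and we have:

\begin{theorem}\label{th3}
There are constants $c,C,k_0>0$ such that for $k\ge k_0$, $n\ge2k$ and any $d$, every $k$-buffer encoder saves at most $S(n,k)-cn/\sqrt k$ bits. If also $2^d\ge k^2$, some $k$-buffer encoder saves at least $S(n,k)-Cn/\sqrt k$ bits.
\end{theorem}

\section{Dense ranges and arbitrary streams}

Let us now drop the assumption that the stream is random, and ask for the smallest worst-case length of a deterministic encoder. We assume only that $k$ is large, $k<U$ and $n\ge k$. The buffer may now cover a constant fraction of the range, and repetitions matter. Put
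\[
R=\lg(1+U/k).
\]

We begin with an encoder. Let $m=\lfloor\sqrt k\rfloor$ and $j_0=\lceil(d+1)/R\rceil$. Since $R\ge\max(1,d-\lg k)$, we have $j_0\le3+\lg k$. Put $k'=k-j_0m\ge k/2$ and $\lambda=k'/(U+k')$. Then
\[
\sum_{j\ge1}U\lambda^j=k',\qquad\lg\frac1\lambda\le R+\lg\frac k{k'}=R+O\left(\frac{\lg k}{\sqrt k}\right).
\]
The encoder keeps a multiset, and writes one record whenever its size reaches $k$. If some value has at least $j_0$ copies, it writes $0$ and this value, and removes $j_0$ copies. This costs at most $R$ bits per removed element.

Otherwise let $n_j$ count the values having at least $j$ copies. As $\sum_{j<j_0}n_j=k=k'+j_0m$, there is $j<j_0$ with
\begin{equation}\label{level}
n_j\ge U\lambda^j+m .
\end{equation}
Call a list of $m$ values \emph{good} if they are different and each has at least $j$ copies. By (\ref{level}), a uniformly random list is good with probability at least $\lambda^{jm}$. A book of $\lceil kd\,\lambda^{-jm}\rceil$ independent lists contains no good one with probability at most $e^{-kd}$. There are at most $2^{kd}$ multisets of size $k$, so for each $j$ we can fix a book which serves all multisets satisfying (\ref{level}).

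The encoder writes $1$, then $j$ and the position of a good list, and removes $j$ copies of each listed value. These $jm$ elements cost $jm\lg(1/\lambda)+O(\lg(kd))$ bits. The fewer than $k$ values left at the end are written plainly. The decoder knows that another record follows exactly when at least $k$ values remain to be decoded. The total length is at most $nR+O(n\lg(kd)/\sqrt k+kd)$, and the encoder is of both kinds.

\medskip
For the lower bounds, let $F$ be a family of multisets of size $s$. Denote by $\nabla F$ the family obtained by adding one value in all possible ways. Give the passage from $A\in F$ to $A+x$ a weight equal to the multiplicity of $x$ in $A+x$. The weight leaving $A$ is $U+s$, and the weight entering any multiset is at most $s+1$. Hence
\begin{equation}\label{shadow}
|\nabla F|\ge\frac{U+s}{s+1}\,|F| .
\end{equation}

For a $k$-buffer encoder, count the reachable pairs $(Z^{(t)},B_t)$, where $B_t$ is now a multiset. Fix $Z^{(t)}$ and let $F$ be the family of possible $B_t$. Every member of $\nabla F$ leads to a reachable pair at time $t+1$, and that pair determines both this member and $Z^{(t)}$. So each step multiplies the number of pairs by at least $(U+k)/(k+1)$. The output determines the last pair, so some output has length at least $(n-k)\lg\frac{U+k}{k+1}\ge nR-O(n/k+kd)$.

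For a $k$-memory encoder, take the windows of length $J=\lfloor\sqrt k\rfloor$ and the lists $T_i$ from Section 3. For a fixed $T_i$, the family $F$ of possible multisets of the first $t_i$ values satisfies
\[
|F|\le\binom{U+k}k\le\binom{U+k}{k+1},
\]
and the last number counts the multisets of size $k+1$. The members of $F$ may be much larger than $k$, so (\ref{shadow}) alone is too weak.

We use Macaulay's theorem \cite{mac}. Order the multisets of a given size lexicographically by their vectors of multiplicities, larger vectors first. Among families of a given cardinality, the initial segment has the smallest $|\nabla F|$. Moreover, $\nabla$ of an initial segment is an initial segment.

So in bounding $|\nabla^jF|$ from below, we may replace $F$ by an initial segment. If $t_i>k+1$, all its members contain $t_i-k-1$ copies of the value $0$, and we can delete these copies. In all cases we are left with multisets of size at most $k+1$. For $j\le J$, repeated use of (\ref{shadow}) gives
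\[
|\nabla^jF|\ge\beta^j|F|,\qquad\beta=\frac{U+k}{k+J+1},\qquad\lg\beta=R-O(1/\sqrt k).
\]
Each member of $\nabla^jF$ is reached, after a window of length $j$, with some $T_{i+1}$ extending $T_i$. So the window multiplies the number of reachable pairs (list, multiset) by at least $\beta^j$. As $T_r$ determines the final multiset, there are at least $\beta^n$ lists $T_r$.

If all outputs have length at most $L$, the number of these lists is at most $2^L\binom{L+r}{r}$. We may assume $L\le nd$, because $R\le d$. Then $\lg\binom{L+r}{r}\le r\lg(e(1+L/r))=O(n\lg(kd)/\sqrt k)$, which completes the proof of:

\begin{theorem}\label{th4}
Let $k$ be sufficiently large, $k<2^d$ and $n\ge k$. Among deterministic $k$-memory encoders, and also among deterministic $k$-buffer encoders, the smallest worst-case output length is
\[
n\lg\left(1+\frac{2^d}k\right)\pm O\left(\frac{n\lg(kd)}{\sqrt k}+kd\right).
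\]
\end{theorem}

\section{Comparison with sorting and earlier work}

Compression without order was studied by Varshney and Goyal \cite{vg}. Practical codes, besides Duda's, include those of Steinruecken \cite{st} and of Severo et al.\ \cite{sev}. They work with the whole collection. Applied to separate blocks of $k$ values, no such code can save more than $\lg(k!)$ bits per block.

The classical way to use a buffer better is replacement selection, which turns a random stream into sorted runs of average length about $2k$ \cite[Section 5.4.1]{knuth}. Encoding each run as a set saves about $\lg(2k/e)$ bits per element. Theorem \ref{th1} gains a further $\lg(e/2)\approx0.4427$ bits with an output which is not sorted at all. By Theorem \ref{th2}, no further constant can be gained as $k$ grows, provided $2^d\ge k^2$ and $\lg d=o(\sqrt k)$.

The closest earlier model is the ``creation of order'' of Ahlswede, Ye and Zhang \cite{ayz}. There, a box of fixed size rearranges a sequence so as to minimize the number or the entropy of the outputs. Our $k$-buffer encoders correspond to their machines with full knowledge of the past and no view of future arrivals. The exact results that we know for this model concern mainly the binary alphabet. Theorems \ref{th3} and \ref{th4} give its asymptotic rates when both the box and the alphabet are large, in the stated ranges. Encoders without memory are related to Lempel's multiset decipherable codes, which can violate Kraft's inequality \cite{res}. This is why we did not assume that the output shows when each bit was written.

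Several tools are borrowed. The search for chains is a form of tree coding \cite{jel}, and is similar in spirit to the joint search for seeds in perfect hashing \cite{cons}. The books of Section 5 are the usual random coverings. The decrease of the increments $a_j$ is a standard fact about random walks \cite{kv}. Section 3 follows the pattern of rate bounds in control, where the entropy power inequality has the role played here by Mrs.\ Gerber's lemma \cite{kh}.

\section{Conclusions}

For a long stream of long random hash values, memory for $k$ of them is worth asymptotically $\lg k$ bits per element, under the assumptions of Theorems \ref{th1} and \ref{th2} and for $\lg d=o(\sqrt k)$. The term $\lg e$ of Stirling's formula, which separate prefix trees pay for every element, has to be paid for only $k$ elements. To reach the same saving, separate trees need to hold about $e$ times as many values, and sorted runs about $e/2$ times as many.

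We have proved the loss of order $1/\sqrt k$ only for $k$-buffer encoders, and did not optimize its constant. For $k$-memory encoders, even the sign of the second order term remains open. We also did not determine the average cost for uniform streams when $k$ is comparable with $2^d$.

\begin{table}[h]
\caption{Limiting values in bits per element, for long streams and large $k$. Above: saving on long random hash values. Below: worst-case cost for $x=2^d/k$. Blocks of $k$ values cost $\frac1k\lg\binom{U+k-1}{k}\to\lg(1+x)+x\lg(1+1/x)$.}
\label{tb}
\centering
\medskip
\begin{tabular}{|l|c|}\hline
separate prefix trees & $\lg k-1.4427$\\
sorted runs & $\lg k-0.4427$\\
optimum (chains) & $\lg k$\\\hline
\end{tabular}

\medskip
\begin{tabular}{|l||c|c|c|c|}\hline
$x$ & 2 & 4 & 16 & 256\\\hline\hline
separate blocks & 2.755 & 3.610 & 5.487 & 9.446\\
optimum, $\lg(1+x)$ & 1.585 & 2.322 & 4.087 & 8.006\\\hline
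\end{tabular}
\end{table}

\end{document}
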